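# Continuous Time Discounted Jump Markov Decision Processes: A Short Proof of the Reduction Theorem

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Feinberg's reduction theorem for discounted continuous time jump Markov decision processes (CTJMDPs) with Borel state and action spaces, bounded jump rates, and rewards bounded above. According to the theorem, for a fixed initial distribution, every strategy has the same occupation measures and expected rewards as a randomized Markov policy that acts only at jump epochs. The proof computes one expectation under the given strategy, the expected reward for a single sojourn. The equality of occupation measures follows by inserting two artificial rewards into this formula. Under the same assumptions, we also prove the converse for every randomized Markov policy: it is equivalent to a nonrandomized policy that switches actions between jumps, possibly infinitely often.

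*Key words:* continuous time jump Markov decision process; occupation measure; switching policy

*MSC subject classification:* Primary: 90C40

## 1. Introduction.

We give a short proof of the theorem that reduces a discounted CTJMDP to a process controlled only at jump epochs, called an exponential semi-Markov decision process (ESMDP). This is Theorem 4.5 of Feinberg (2004), the central result of that paper. The state and action spaces are Borel, the jump rates are bounded, the discount rate $\alpha$ is positive, and the rewards are bounded above. Given an initial distribution and a history-dependent strategy, the theorem constructs a randomized Markov policy for the ESMDP with the same occupation measure at every jump number. Consequently, the expected rewards are equal for all criteria at once.

To pass from measures to rewards, one needs a formula for the expected reward earned during one sojourn. Our observation is that this formula already contains the statement about measures. We apply it to two artificial rewards. The first pays interest at the rate $\alpha$ during a sojourn in a set $Y$ and pays one unit when the sojourn ends. Like a bond whose coupon rate equals the discount rate, it is worth one unit whenever it is redeemed, so the controller cannot affect its value. The second pays one unit for a jump into $Y$. The two resulting equalities form the recursion that defines the occupation measures of the ESMDP.

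Several other reductions are known. Uniformization (Lippman 1975, Serfozo 1979) deals with stationary policies. Yushkevich (1980) covered history-dependent strategies by treating functions of time as actions. Piunovskiy and Zhang (2012) identified the optimal values through the Bellman equation. These results do not give the equality of occupation measures. The original proof of that equality builds on Feinberg (1994). It uses three auxiliary families of measures, three lemmas, and a corollary, followed by separate calculations for the state marginals and the transitions. Feinberg (2012) extended the theorem to unbounded rates, viewing discounting as a jump to an absorbing state. Wider classes of strategies are treated by Piunovskiy (2015) and Piunovskiy and Zhang (2020).

The shortest earlier argument known to us is the direct one that Guo and Zhang (2017, Theorem 4.1) give for the undiscounted problem. Zhang (2014, proof of Theorem 3.1) has a version with discounting for stationary policies. Before its induction step, this argument makes two conditional calculations. One integrates the density of the sojourn time to find the state marginal. The other expresses the distribution of the next state through a ratio of jump rates, with a convention for $0/0$. Rewards at jumps, which are absent from those papers, require a further calculation of the second kind. Our proof makes only the reward calculation. It does not condition on the jump time, divide by a jump rate, or construct a killed process.

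The separate ingredients are not new. Lemma 3.1 below is a case of the compensation formula for marked point processes (Jacod 1975), and we prove it directly. The pathwise identity behind the first artificial reward is the last step of formula (4.21) in Feinberg (2004). The concluding induction goes back to Derman and Strauch (1966). The simplification consists in deriving the whole theorem from the one reward formula.

Section 2 defines the models. Section 3 contains the entire proof. Section 4, which is not needed for that proof, establishes the converse. Feinberg (2004, §§5 and 9) obtained the converse for policies that randomize at countably many states and among countably many actions, and left the general case open. We remove both restrictions by a change of time.

## 2. Definitions.

The data of a CTJMDP are the following.

(i) The state space $X$ and the action space $A$ are Borel spaces. The sets $D(x)\subseteq A$ of available actions have a Borel graph, and there is a Borel mapping $d$ with $d(x)\in D(x)$ for all $x$.

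(ii) The jump rates $q(dy|x,a)$ form a nonnegative Borel kernel with $q(\{x\}|x,a)=0$ and $q(x,a):=q(X|x,a)\le L<\infty$.

(iii) The discount rate is $\alpha>0$. The reward rate $\bar r(x,a)$ and the jump reward $R(x,a,y)$ are Borel and bounded above.

We write one criterion only, because the policies constructed below do not depend on the rewards. An initial distribution $\mu$ is fixed and is omitted from the notation for measures and expectations.

Let $x_n$ be the state after the $n$th jump and $\xi_n$ the sojourn time in it. Put $t_0=0$, $t_{n+1}=t_n+\xi_n$, and $\omega_n=(x_0,\xi_0,\dots,\xi_{n-1},x_n)$. A *strategy* $\pi$ is a Borel rule that selects the action $u_n(s)=\pi(\omega_n,s)\in D(x_n)$ at time $t_n+s$, as long as the next jump has not occurred. Thus $A_t=u_n(t-t_n)$ is the action at $t\in[t_n,t_{n+1})$, and $a_n=u_n(\xi_n)$ is the action at the next jump. We call $\pi$ a *switching Markov policy* if $u_n(s)$ depends only on $(x_n,n,s)$, and a *switching stationary policy* if it depends only on $(x_n,s)$.

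The measure $\mathbb P^\pi$ is defined by $x_0\sim\mu$ and, on $\{t_n<\infty\}$, by

$$(2.1)\qquad \mathbb P^\pi\{\xi_n\in ds,\ x_{n+1}\in dy\,|\,\omega_n\}=e^{-\int_0^s q(x_n,u_n(w))\,dw}\,q(dy|x_n,u_n(s))\,ds .$$

Any remaining probability is assigned to $\xi_n=\infty$, in which case all later jump epochs are infinite. A term containing the factor $e^{-\alpha\cdot\infty}$ is zero, and so is an integral with the lower limit $\infty$. Integrating (2.1) shows that its exponential factor is the tail of $\xi_n$. Hence

$$(2.2)\qquad \mathbb P^\pi\{\xi_n\in ds,\ x_{n+1}\in dy\,|\,\omega_n\}=\mathbb P^\pi\{\xi_n>s\,|\,\omega_n\}\,q(dy|x_n,u_n(s))\,ds .$$

The discounted reward for the $n$th sojourn is

$$(2.3)\qquad U_n=\int_{t_n}^{t_{n+1}}e^{-\alpha t}\,\bar r(x_n,A_t)\,dt+e^{-\alpha t_{n+1}}R(x_n,a_n,x_{n+1}),$$

and $W(\mu,\pi)=\mathbb E^\pi\sum_{n\ge0}U_n$. A jump reward is discounted to the epoch of that jump, as in formulas (2.4), (4.2), and (4.9) of Feinberg (2004); the exponent $t_n$ in formula (2.3) of that paper is a misprint.

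The *occupation measures* of $\pi$ are defined on $X\times A$ by

$$(2.4)\qquad \int f\,d\widetilde M_n^\pi=\mathbb E^\pi\int_{t_n}^{t_{n+1}}e^{-\alpha t}\bigl(\alpha+q(x_n,A_t)\bigr)f(x_n,A_t)\,dt$$

for Borel $f\ge0$. Their marginals on $X$ are denoted by $\widetilde m_n^\pi$. By (2.4), $\sum_n\widetilde M^\pi_n(X\times A)\le 1+L/\alpha$.

In the ESMDP, a *randomized Markov policy* $\sigma$ draws $a_n$ at the epoch $t_n$ from a transition probability $\sigma_n(\cdot|x_n)$ concentrated on $D(x_n)$. The action is then held until the next jump. That is, given the past and $a_n$, the pair $(\xi_n,x_{n+1})$ has the distribution (2.1) with $u_n\equiv a_n$. The policy is *randomized stationary* if $\sigma_n$ does not depend on $n$. Put

$$(2.5)\qquad \beta(Y|x,a)=\frac{q(Y|x,a)}{\alpha+q(x,a)},\qquad r(x,a)=\frac{\bar r(x,a)+\int_XR(x,a,y)\,q(dy|x,a)}{\alpha+q(x,a)} .$$

The occupation measures and the expected reward of $\sigma$ are

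$$(2.6)\qquad M_n^\sigma(Y\times B)=\mathbb E^\sigma e^{-\alpha t_n}I\{x_n\in Y,\ a_n\in B\},\qquad W(\mu,\sigma)=\sum_{n\ge0}\int r\,dM_n^\sigma ,$$

and $m_n^\sigma$ is the marginal of $M_n^\sigma$ on $X$.

A finite measure on a product of two Borel spaces factors into its first marginal and a transition probability (Bertsekas and Shreve 1978, Corollary 7.27.2). Therefore, for every strategy $\pi$ there are $\sigma_n$ with

$$(2.7)\qquad \widetilde M_n^\pi(dx,da)=\widetilde m_n^\pi(dx)\,\sigma_n(da|x),\qquad n=0,1,\dots .$$

The Borel set $\{x:\sigma_n(D(x)|x)<1\}$ is $\widetilde m_n^\pi$-null. On this set we replace $\sigma_n(\cdot|x)$ by the point mass at $d(x)$. Then $\sigma$ is a randomized Markov policy satisfying (2.7).

## 3. Reduction of a CTJMDP to the ESMDP.

**Lemma 3.1.** *Let $\bar r$ and $R$ be any nonnegative Borel functions, and let $U_n$ and $r$ be given by (2.3) and (2.5). Then, for every strategy $\pi$ and every $n$,*

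$$(3.1)\qquad \mathbb E^\pi U_n=\int r\,d\widetilde M_n^\pi .$$

**Proof.** Put $c(x,a)=\int_XR(x,a,y)\,q(dy|x,a)$. On $\{t_n<\infty\}$,

$$
\begin{aligned}
\mathbb E^\pi\bigl[e^{-\alpha\xi_n}R(x_n,a_n,x_{n+1})\,\big|\,\omega_n\bigr]
&=\int_0^\infty e^{-\alpha s}c(x_n,u_n(s))\,\mathbb P^\pi\{\xi_n>s\,|\,\omega_n\}\,ds\\
&=\mathbb E^\pi\Bigl[\int_0^{\xi_n}e^{-\alpha s}c(x_n,u_n(s))\,ds\,\Big|\,\omega_n\Bigr],
\end{aligned}
$$

where the first equality is (2.2) with $a_n=u_n(\xi_n)$, and the second is Tonelli's theorem. Multiplying by $e^{-\alpha t_n}$ and taking expectations, we obtain

$$\mathbb E^\pi U_n=\mathbb E^\pi\int_{t_n}^{t_{n+1}}e^{-\alpha t}(\bar r+c)(x_n,A_t)\,dt .$$

Since $\bar r+c=(\alpha+q)r$, this is (3.1). □

**Theorem 3.2** (Feinberg 2004, Theorem 4.5). *Consider a CTJMDP satisfying (i)–(iii), an initial distribution $\mu$, and a strategy $\pi$. If a randomized Markov policy $\sigma$ for the ESMDP satisfies (2.7), then $M_n^\sigma=\widetilde M_n^\pi$ for all $n$, and $W(\mu,\sigma)=W(\mu,\pi)$.*

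**Proof.** Fix a Borel set $Y\subseteq X$. We apply Lemma 3.1 to two pairs of rewards.

First, take $\bar r=\alpha I\{x\in Y\}$ and $R=I\{x\in Y\}$. Then $r=I\{x\in Y\}$. Also, $U_n=e^{-\alpha t_n}I\{x_n\in Y\}$ on every trajectory, because $\int_{t_n}^{t_{n+1}}\alpha e^{-\alpha t}dt+e^{-\alpha t_{n+1}}=e^{-\alpha t_n}$, even if $t_{n+1}=\infty$. Thus

$$(3.2)\qquad \widetilde m_n^\pi(Y)=\mathbb E^\pi e^{-\alpha t_n}I\{x_n\in Y\},\qquad n=0,1,\dots .$$

Second, take $\bar r=0$ and $R=I\{y\in Y\}$. Then $r=\beta(Y|x,a)$ and $U_n=e^{-\alpha t_{n+1}}I\{x_{n+1}\in Y\}$, whose expectation is $\widetilde m_{n+1}^\pi(Y)$ by (3.2). In view of (3.2) for $n=0$ and (2.7), the measures $\widetilde m_n^\pi$ and $\widetilde M_n^\pi$ solve the recursion

$$(3.3)\qquad m_0=\mu,\qquad M_n(dx,da)=m_n(dx)\,\sigma_n(da|x),\qquad m_{n+1}(Y)=\int\beta(Y|x,a)\,M_n(dx,da).$$

The measures $m_n^\sigma$ and $M_n^\sigma$ also solve it. The first two equations hold by definition. The third follows by conditioning on the past and $a_n$, since $\int_0^\infty e^{-\alpha s}e^{-q(x,a)s}q(Y|x,a)\,ds=\beta(Y|x,a)$. The recursion determines $m_0,M_0,m_1,M_1,\dots$ one after another. Hence $M_n^\sigma=\widetilde M_n^\pi$ for all $n$.

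For nonnegative rewards, summing (3.1) over $n$ now gives $W(\mu,\pi)=W(\mu,\sigma)$. For rewards bounded above, apply this to $(\bar r^+,R^+)$ and $(\bar r^-,R^-)$ and subtract. The subtraction is legitimate because the first pair defines a bounded function $r$ and $\sum_n\widetilde M_n^\pi$ is finite. □

This completes the proof of the reduction theorem. The same argument covers two known extensions.

**Remark 3.3.** Suppose only that $\sup_{a\in D(x)}q(x,a)<\infty$ for each $x$, and that no rewards are collected after $\lim_n t_n$. The derivations of (3.1) and (3.2) do not use $L$. By (3.2), each $\widetilde M_n^\pi$ has mass at most one, so a policy satisfying (2.7) exists. The equality of occupation measures follows as above. So does the equality of expected rewards if $\bar r$ and $R$ are both nonnegative or both nonpositive; compare Feinberg (2012).

**Remark 3.4.** A randomized, or relaxed, strategy for the CTJMDP selects a distribution $\pi(da|\omega_n,s)$ on $D(x_n)$; see Kitaev (1985). The jump rates in (2.1) and the integrands in (2.3) and (2.4) are then averaged over this distribution. If $R$ does not depend on the action, the proof of Lemma 3.1 goes through with $c$ averaged in the same way. Both artificial jump rewards are of this kind. Therefore, Theorem 3.2 holds for relaxed strategies when $R=R(x,y)$. This includes the setting of Feinberg (2004, §7), where $R=0$.

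## 4. Switching policies equivalent to randomized policies.

We return to assumptions (i)–(iii) and to nonrandomized strategies. In view of Theorem 3.2, a converse only requires us to find, for a given $\sigma$, a strategy satisfying (2.7). Relaxed strategies with the occupation measures of $\sigma$ are known; see Feinberg (2004, §8) and Guo and Zhang (2017, Proposition 3.1(b)). To find a nonrandomized one, we measure time by a clock running at the speed $\alpha+q$. This is the usual change of scale by the integrated intensity (Papangelou 1972), with the discount rate added to the intensity.

We use the following standard fact (Kallenberg 2002, Lemma 3.22). If $\sigma_n$ is a transition probability from $X$ to a Borel space $A$, then there is a Borel mapping $g_n:X\times[0,1]\to A$ such that, for every $x$, the image of the Lebesgue measure under $g_n(x,\cdot)$ is $\sigma_n(\cdot|x)$.

**Theorem 4.1.** *Consider a CTJMDP satisfying (i)–(iii). For every randomized Markov policy $\sigma$ for the ESMDP, there is a switching Markov policy $\pi$ such that, for all initial distributions $\mu$, we have $\widetilde M_n^\pi=M_n^\sigma$, $n=0,1,\dots,$ and $W(\mu,\pi)=W(\mu,\sigma)$. If $\sigma$ is randomized stationary, then $\pi$ can be chosen switching stationary.*

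**Proof.** For $\theta\ge0$, let $v_n(x,\theta)=g_n(x,1-e^{-\theta})$ if this action belongs to $D(x)$, and let $v_n(x,\theta)=d(x)$ otherwise. For each $x$, the second case occurs on a Lebesgue null set. Thus $v_n$ is Borel, and

$$(4.1)\qquad \int_0^\infty e^{-\theta}I\{v_n(x,\theta)\in B\}\,d\theta=\sigma_n(B|x).$$

Define

$$(4.2)\qquad T_n(x,\theta)=\int_0^\theta\frac{dw}{\alpha+q(x,v_n(x,w))}.$$

The integrand lies between $1/(\alpha+L)$ and $1/\alpha$, so $T_n(x,\cdot)$ is an increasing homeomorphism of $[0,\infty)$. Its inverse $\Theta_n(x,s)$ is jointly Borel, because $\Theta_n(x,s)\le\theta$ if and only if $s\le T_n(x,\theta)$. We set

$$\pi(x,n,s)=v_n\bigl(x,\Theta_n(x,s)\bigr).$$

This policy does not depend on $\mu$. If $\sigma$ is randomized stationary, we use the same $g_n$ for all $n$, and $\pi$ is switching stationary.

Fix $n$ and $x$, omit them from $v$, $T$, and $\Theta$, and put $\lambda(s)=\alpha+q(x,\pi(x,n,s))$. By (4.2), $T$ maps the measure $d\theta/\lambda(T(\theta))$ to the Lebesgue measure. Hence, for every Borel $h\ge0$,

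$$(4.3)\qquad \int_0^\infty h(\Theta(s))\,\lambda(s)\,ds=\int_0^\infty h(\theta)\,d\theta .$$

Taking for $h$ the indicator of $[0,\Theta(t)]$ gives $\int_0^t\lambda(s)\,ds=\Theta(t)$. Therefore, $e^{-\alpha s}\mathbb P^\pi\{\xi_n>s\,|\,\omega_n\}=e^{-\Theta(s)}$ when $t_n<\infty$ and $x_n=x$. On this event,

$$\mathbb E^\pi\Bigl[\int_0^{\xi_n}e^{-\alpha s}\lambda(s)I\{u_n(s)\in B\}\,ds\,\Big|\,\omega_n\Bigr]=\int_0^\infty e^{-\Theta(s)}I\{v(\Theta(s))\in B\}\lambda(s)\,ds=\sigma_n(B|x),$$

where the first equality is Tonelli's theorem, and the second follows from (4.3) and (4.1). By (2.4) and (3.2),

$$\widetilde M_n^\pi(Y\times B)=\mathbb E^\pi e^{-\alpha t_n}I\{x_n\in Y\}\sigma_n(B|x_n)=\int_Y\sigma_n(B|x)\,\widetilde m_n^\pi(dx).$$

Thus (2.7) holds, and Theorem 3.2 applies. □

**Remark 4.2.** Let $\sigma$ randomize at only countably many states, and let $\sigma_n(\cdot|x)$ assign positive probabilities $p_1,p_2,\dots$, with sum one, to actions $a^1,a^2,\dots$. We may choose $g_n(x,\cdot)$ equal to $a^i$ on consecutive intervals of lengths $p_i$. By (4.2), the policy $\pi$ then uses these actions in turn, and holds $a^i$ for the time

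$$-\frac1{\alpha+q(x,a^i)}\,\ln\Bigl(1-\frac{p_i}{\sum_{k\ge i}p_k}\Bigr).$$

This is formula (5.1) of Feinberg (2004). In particular, $j$ actions require $j-1$ switches. For a general $\sigma$, the function $\pi(x,n,\cdot)$ is only Borel.

**Corollary 4.3.** *Under assumptions (i)–(iii), for every initial distribution $\mu$ and every strategy $\pi$ there is a switching stationary policy $\varphi$, independent of the rewards, such that $W(\mu,\varphi)=W(\mu,\pi)$.*

**Proof.** We use the usual discrete-time argument; see, e.g., Altman (1999). Factor the finite measure $M=\sum_n\widetilde M_n^\pi$ as $m(dx)\,\rho(da|x)$, where $\rho$ is a randomized stationary policy. Put $P(dy|x)=\int\beta(dy|x,a)\,\rho(da|x)$. Summing the last equation of (3.3) over $n$ gives $m=\mu+mP$. Since $P(X|x)\le L/(\alpha+L)<1$, iteration yields $m=\sum_n\mu P^n=\sum_n m_n^\rho$. Hence $M=\sum_nM_n^\rho$, and $W(\mu,\pi)=\int r\,dM=W(\mu,\rho)$. It remains to apply Theorem 4.1 to $\rho$. □

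## 5. Conclusion.

The reduction theorem follows from the reward formula (3.1), applied to two artificial rewards. Together with the change of time (4.2), it shows that, under assumptions (i)–(iii), nonrandomized strategies for a CTJMDP and randomized Markov policies for its ESMDP generate the same sequences of occupation measures. In particular, if a problem with constraints has an optimal strategy, then it has an optimal switching stationary policy. We have not addressed the existence of optimal strategies or bounds on the number of switches for uncountable state spaces.

The proof also shows why discounting matters. If $\alpha=0$, the first artificial reward pays no interest, and its principal is lost when the sojourn never ends. Then (3.2) can fail, and so can the reduction; see Guo and Zhang (2017, Example 3.1).
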